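\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\B{\mathcal B}
\def\C{\mathcal C}
\def\K{\mathcal K}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\T{\mathcal T}
\def\V{\mathcal V}
\def\Hs{\mathcal H}
\def\Mc{\mathcal M_{\mathrm c}}
\def\wt{\widetilde}
\def\ep{\varepsilon}
\def\reg{\mathrm{reg}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\diad}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{A converse to the replacer theorem in quantum channel discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooney, Mosonyi and Wilde proved that tensor-power strategies attain the Stein exponent and the strong converse exponent whenever the alternative hypothesis is a replacer channel, whatever the null hypothesis may be. We ask which other finite-dimensional channels have this property. Among channels with a positive definite Choi matrix there are none: against any such alternative that is not a replacer, almost every null channel is tested strictly better by entangling two channel uses. In input and output dimensions at least two, the same failure occurs for every null channel with a positive definite Choi matrix, replacers included, and almost every alternative. For alternatives of arbitrary Choi rank we give a complete classification, under the requirement that the property survive appending a fair coin to the output. The Stein exponent is then single-letter for all null channels if and only if the linear span of the environment's states is invariant under the modular groups of those states. The strong converse exponent is single-letter for all null channels if and only if the set of these states is itself invariant. We describe both classes explicitly and show that they differ.
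\end{abstract}

\section{Introduction}

In binary channel discrimination one is given $n$ uses of a device that implements either a channel $\N$, the null hypothesis, or a channel $\M$, the alternative hypothesis. Rejecting $\N$ when it is true is the Type~I error, and accepting it when it is false is the Type~II error. A general strategy is adaptive: it keeps a quantum memory and prepares each input from all earlier outputs. A tensor-power strategy sends one half of the same state $\psi_{RA}$ through each use and measures all outputs at the end. Its performance is governed by the state discrimination results of \cite{HP,ON,MO}, and hence by the channel divergences
\begin{equation}
D(\N\|\M)\equiv\sup_{\psi_{RA}}D(\N(\psi)\|\M(\psi)),\qquad
\wt D_\alpha(\N\|\M)\equiv\sup_{\psi_{RA}}\wt D_\alpha(\N(\psi)\|\M(\psi)).
\end{equation}
Here $D$ is the relative entropy and $\wt D_\alpha$, $\alpha>1$, is the sandwiched R\'enyi relative entropy. All systems in this paper are finite-dimensional, and logarithms are natural.

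For adaptive strategies these quantities must be regularized. Put $D^\reg(\N\|\M)\equiv\sup_n\frac1nD(\N^{\otimes n}\|\M^{\otimes n})$, and define $\wt D^\reg_\alpha$ likewise. The Stein exponent, that is, the best decay rate of the Type~II error, equals $D^\reg(\N\|\M)$. This was shown for vanishing Type~I error in \cite{WW,FFRS}, and recently for every fixed Type~I error in $(0,1)$ \cite{GJL,SS,WY,ZW}. If $D(\N\|\M)<\infty$ and the Type~II error must be at most $e^{-nr}$ with $r>0$, then the largest probability of correctly accepting $\N$ decays with the strong converse exponent \cite{FF}
\begin{equation}\label{eq:FF}
\mathrm{sc}(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\wt D^\reg_\alpha(\N\|\M)\right].
\end{equation}

Cooney, Mosonyi and Wilde \cite{CMW} showed that if $\M$ is a replacer channel, $\M(X)=\Tr\{X\}\sigma$, then no regularization is needed. For every $\N$,
\begin{equation}\label{eq:stein}
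D^\reg(\N\|\M)=D(\N\|\M),
\end{equation}
and when this is finite,
\begin{equation}\label{eq:sc}
\mathrm{sc}(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\wt D_\alpha(\N\|\M)\right]\qquad\text{for all }r>0.
\end{equation}
Their theorem places a condition on only one of the two channels. Other familiar single-letter results restrict both: they concern two classical channels \cite{Hayashi}, two classical-quantum channels \cite{WBHK}, or two idempotent channels \cite{SB}. This suggests a question that does not seem to have been considered.
\begin{quote}
\emph{For which alternatives $\M$ does \eqref{eq:stein}, or \eqref{eq:sc}, hold for every null hypothesis $\N$?}
\end{quote}

The first pairs violating \eqref{eq:stein} were found in \cite{FFRS}. The closest work to ours is that of Xu and Fang \cite{XF}. For a given pair that has an optimal input with a full-rank marginal, they characterize \eqref{eq:stein} by a condition on the modular flow of the optimal output. They also prove that \eqref{eq:stein} fails for almost every pair $(\N,\M)$. This shows that the alternatives we are looking for form a null set, but it does not identify that set. Single-copy criteria of modular type were obtained earlier, for divergences minimized over sets of states, by Beigi, Rubboli and Tomamichel \cite{BRT}.

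We determine the set exactly among channels with a positive definite Choi matrix, where it consists of the replacers. For arbitrary channels we determine it after a mild stabilization, and find different answers for \eqref{eq:stein} and \eqref{eq:sc}. None of our theorems makes an assumption about optimal inputs.

Section~\ref{sec:summary} states the results. Section~\ref{sec:env} expresses the channel divergences in terms of the environment of $\M$ and adapts the criteria of \cite{XF,BRT} to that form. Section~\ref{sec:faithful} treats positive definite Choi matrices, and Section~\ref{sec:general} proves the two classifications.

\section{Summary of results}\label{sec:summary}

\subsection{Faithful alternatives}

Let $J_\M\equiv\sum_{ij}\diad ij_R\otimes\M(\diad ij)$ be the Choi matrix of a channel $\M$ from $A$ to $B$. We call $\M$ \emph{faithful} if $J_\M>0$. The faithful channels form the interior of the set of channels. ``Almost every'' refers to Lebesgue measure on the affine space of Hermitian $J$ with $\Tr_BJ=I$.

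\begin{theorem}\label{thm:alt}
Let $\M$ be a faithful channel that is not a replacer. Then
\begin{equation}\label{eq:strict}
D(\N^{\otimes2}\|\M^{\otimes2})>2D(\N\|\M)
\end{equation}
for almost every channel $\N$.
\end{theorem}

Together with \cite{CMW}, this is a dichotomy. Against a faithful alternative, tensor-power strategies attain the Stein exponent either for all null channels or for almost none, and the first case occurs exactly for replacers. The second case includes every binary symmetric channel with crossover probability different from $0$, $\frac12$ and $1$, and every depolarizing channel $X\mapsto(1-p)X+p\Tr\{X\}I/d$ with $0<p<1$ and $d\ge2$.

\subsection{Faithful null hypotheses and quantum illumination}

On the side of the null hypothesis there is no exceptional case.

\begin{theorem}\label{thm:null}
Let $\dim A,\dim B\ge2$, and let $\N$ be any faithful channel. Then \eqref{eq:strict} holds for almost every channel $\M$.
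\end{theorem}

In quantum illumination \cite{Lloyd}, the absence of the target is modelled by a replacer, and it is customary to take it as the null hypothesis. It was pointed out in \cite{CMW} that the replacer theorem does not cover this ordering. Theorem~\ref{thm:null} shows that the analogous statement is false in finite dimensions. If the background state has full rank, then for almost every target channel, probes entangled across two uses have a larger Stein exponent than every tensor-power strategy.

\subsection{The Stein exponent for general alternatives}

A channel of low Choi rank can satisfy \eqref{eq:stein} for all $\N$ merely because there are few channels to compare it with. If $\M$ is an extreme point of the set of channels, then $D(\N\|\M)=\infty$ for all $\N\ne\M$. We exclude such effects by appending a fair coin:
\begin{equation}
\Mc(X)\equiv\M(X)\otimes I_2/2 .
\end{equation}
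Null hypotheses for $\Mc$ are arbitrary channels from $A$ to $B\otimes\mathbb C^2$. More generally, we write $\M_\sigma(X)\equiv\M(X)\otimes\sigma$ for a state $\sigma$ on any system, including the trivial one. If $\M$ is a replacer, then so is $\M_\sigma$.

Choose linearly independent Kraus operators $K_1,\dots,K_m$ for $\M$, and let
\begin{equation}
\Phi(X)\equiv\sum_{i,j}\Tr\{K_iXK_j^*\}\diad ij
\end{equation}
be the complementary channel, with output $E=\mathbb C^m$. It is unique up to a unitary on $E$, and $\Phi(\rho)>0$ whenever $\rho>0$. Define
\begin{equation}
\K\equiv\{\Phi(\rho):\rho\text{ a state on }A\},\qquad \V\equiv\operatorname{span}_{\mathbb C}\K .
\end{equation}

We call $\M$ a \emph{generalized replacer} if $\supp\M(I)$ has a decomposition $\bigoplus_kB_k\otimes F_k$ in which
\begin{equation}\label{eq:form}
\M(X)=\bigoplus_k\Big(\sum_iK_{k,i}XK_{k,i}^*\Big)\otimes\sigma_k ,
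\end{equation}
where the $\sigma_k>0$ are states on $F_k$ and the nonzero operators $K_{k,i}:A\to B_k$ satisfy
\begin{equation}\label{eq:indep}
\sum_k\sum_{i,j}Y^{(k)}_{ij}K_{k,i}^*K_{k,j}=0\quad\Longrightarrow\quad\text{each matrix $Y^{(k)}$ is a multiple of the identity.}
\end{equation}
Such a channel applies an instrument, reveals the outcome $k$, and emits a fixed state $\sigma_k$. Condition \eqref{eq:indep} is Choi's extremality condition \cite{Choi}, relaxed to allow linear relations among the effects of the outcomes. A replacer has one block, with $K_i=\langle i|$.

\begin{theorem}\label{thm:stein}
For any channel $\M$, the following are equivalent.
\begin{enumerate}
\item $D^\reg(\N\|\Mc)=D(\N\|\Mc)$ for every channel $\N$.
\item $D(\N^{\otimes2}\|\Mc^{\otimes2})=2D(\N\|\Mc)$ for every channel $\N$.
\item $\omega^{it}\V\omega^{-it}=\V$ for every positive definite $\omega\in\K$ and every $t\in\mathbb R$.
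\item $\M$ is a generalized replacer.
\item $D(\N\otimes\N'\|\M_\sigma\otimes\M')=D(\N\|\M_\sigma)+D(\N'\|\M')$ for every state $\sigma$ and all channels $\N,\N',\M'$.
\end{enumerate}
\end{theorem}

\subsection{The strong converse exponent for general alternatives}

For the strong converse exponent, the convex set $\K$ takes the place of its span.

\begin{theorem}\label{thm:sc}
For any channel $\M$, the following are equivalent.
\begin{enumerate}
\item Formula \eqref{eq:sc} holds for the pair $(\N,\Mc)$ for every channel $\N$ with $D(\N\|\Mc)<\infty$.
\item There is an $\alpha\in(1,\infty)$ such that $\wt D_\alpha^\reg(\N\|\Mc)=\wt D_\alpha(\N\|\Mc)$ for every channel $\N$.
\item $\omega^{it}\K\omega^{-it}=\K$ for every positive definite $\omega\in\K$ and every $t\in\mathbb R$.
\item There are a decomposition $E=\bigoplus_kC_k\otimes F_k$ and states $\sigma_k$ on $F_k$ such that $\K\subseteq\bigoplus_k\B(C_k)\otimes\sigma_k$, and $\K$ is invariant under conjugation by all unitaries $\bigoplus_kU_k\otimes I_{F_k}$.
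\item $\wt D_\alpha(\N\otimes\N'\|\M_\sigma\otimes\M')=\wt D_\alpha(\N\|\M_\sigma)+\wt D_\alpha(\N'\|\M')$ for every $\alpha\in(1,\infty)$, every state $\sigma$ and all channels $\N,\N',\M'$.
\end{enumerate}
\end{theorem}

Besides replacers, condition (iv) holds for erasure channels, where $\K=\{(1-p)\oplus p\rho\}$. It holds for every instrument that reveals its outcome and has one Kraus operator per outcome, since all $C_k$ are then one-dimensional. It also holds for the idempotent channels $X\mapsto\bigoplus_k\Tr_{C_k}\{P_kXP_k\}\otimes\sigma_k$ on $A=\bigoplus_kA_k\otimes C_k$, where $P_k$ is the projection onto the $k$th summand. For this last family, additivity was proved in \cite{SB} when the null channel is idempotent too.

\begin{remark}[The two classes differ]
Let $\M$ be the amplitude damping channel with $0<\gamma<1$, so that $K_1=\diad00+\sqrt{1-\gamma}\diad11$ and $K_2=\sqrt\gamma\diad01$. The four products $K_i^*K_j$ are linearly independent. Hence $\V=\B(\mathbb C^2)$, and the conditions of Theorem~\ref{thm:stein} hold. Condition (iv) of Theorem~\ref{thm:sc} would require $\K$ to be invariant under all unitaries. However, $\K$ contains the first basis state of $E$ and not the second. Against $\Mc$, therefore, the Stein exponent is single-letter for every null channel, while \eqref{eq:sc} fails for some null channel.
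\end{remark}

\begin{remark}[The role of the coin]
Part (v) of both theorems includes trivial $\sigma$, so sufficiency needs no coin. Necessity does. Let $\M(X)=\frac12(X+UXU^*)$ with $U=\operatorname{diag}(1,\zeta,\zeta^2)$ and $\zeta=e^{2\pi i/3}$. Since $I,U,U^*$ are linearly independent, the only channels at finite divergence from $\M$ are $X\mapsto pX+(1-p)UXU^*$. By data processing, their regularized divergences are at most those between $(p,1-p)$ and $(\frac12,\frac12)$, and one maximally entangled input attains this bound. Yet $\V$ is the space of $2\times2$ matrices with equal diagonal entries, which violates Theorem~\ref{thm:stein}(iii).
\end{remark}

\section{Channel divergences as functions on the environment}\label{sec:env}

We write $\B(E)$ for the operators on $E$, $\mathfrak{sl}(E)$ for the traceless ones, and $\Phi^*$ for the adjoint of $\Phi$ with respect to the trace inner product. Gradients refer to the same inner product. Let $\eta(x)\equiv x\log x$, and fix $\alpha\in(1,\infty)$. For positive semidefinite operators $G,\omega$ on $E$, define
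\begin{align}
f_G(\omega)&\equiv D(\omega^{1/2}G\omega^{1/2}\|\omega)=\Tr\eta(G^{1/2}\omega G^{1/2})-\Tr G\eta(\omega),\label{eq:f}\\
q_G(\omega)&\equiv\Tr(\omega^{1/2\alpha}G\omega^{1/2\alpha})^\alpha=\Tr(G^{1/2}\omega^{1/\alpha}G^{1/2})^\alpha .
\end{align}
Here $D(\nu\|\tau)=\Tr\nu(\log\nu-\log\tau)$ also for unnormalized arguments. Both functions are jointly continuous, and positively homogeneous of degree one in $\omega$. They are real analytic in $\omega>0$ for fixed $G$, and jointly real analytic for $G,\omega>0$.

The next lemma combines the Radon--Nikodym theorem for channels \cite{Raginsky} with a known data-processing argument for concavity \cite{WWS}. Let $V\equiv\sum_iK_i\otimes|i\rangle$.

\begin{lemma}\label{lem:rep}
The functions $f_G$ and $q_G$ are concave. The divergences $D(\N\|\M)$ and $\wt D_\alpha(\N\|\M)$ are finite if and only if $\N$ has the form $\N_G(X)\equiv\Tr_E\{(I\otimes G)VXV^*\}$ with $G\ge0$ and $\Phi^*(G)=I$. Every such $\N_G$ is a channel, and
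\begin{equation}\label{eq:rep}
D(\N_G\|\M)=\max_{\omega\in\K}f_G(\omega),\qquad
\wt D_\alpha(\N_G\|\M)=\frac1{\alpha-1}\log\max_{\omega\in\K}q_G(\omega).
\end{equation}
\end{lemma}

\begin{proof}
If $\omega=\omega_1+\omega_2>0$, the channel with Kraus operators $\omega_k^{1/2}\omega^{-1/2}\otimes|k\rangle$ maps $\omega^{1/2}Y\omega^{1/2}$ to $\bigoplus_k\omega_k^{1/2}Y\omega_k^{1/2}$. Data processing for $D$ and $\wt D_\alpha$ \cite{FL} shows that $f_G$ and $q_G$ are superadditive in $\omega$. By homogeneity and continuity they are concave.

Finiteness means $\supp J_\N\subseteq\supp J_\M$, that is, the Kraus operators of $\N$ are linear combinations of the $K_i$. This says that $\N=\N_G$ with $G\ge0$, and trace preservation reads $V^*(I\otimes G)V=\Phi^*(G)=I$.

Pure inputs suffice in the channel divergences. If $\psi_{RA}$ is pure and $\omega=\Phi(\psi_A)$, then $V|\psi\rangle=(U\otimes\omega^{1/2})\sum_i|ii\rangle$ for a partial isometry $U$ into $RB$ with initial space $\supp\omega^T$. Thus $\M(\psi)=U\omega^TU^*$ and $\N_G(\psi)=U(\omega^{1/2}G\omega^{1/2})^TU^*$, which gives \eqref{eq:rep}.
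\end{proof}

A tensor product of two pairs of channels corresponds to $\Phi\otimes\Phi'$ and $G\otimes G'$. The complementary channel of $\M_\sigma$ is $\Phi(\cdot)\otimes\sigma$, with $\sigma$ restricted to its support. Note also that $\Phi^*(G)=I$ means $\Tr GX=\Tr X$ for all $X\in\V$.

The following lemma is due to Xu and Fang \cite[Proposition~4.5 and Theorem~4.1]{XF}. We include the proof because we need part (a) at states that are not optimal.

\begin{lemma}\label{lem:two}
{\rm(a)} Let $G,G'\ge0$ and $\omega,\omega'>0$. Let $X,X'$ be Hermitian with $\Tr GX=\Tr G'X'=0$. Put $\varphi(t)\equiv\Tr G\omega^{it}X\omega^{-it}$, and define $\varphi'$ in the same way from $G',\omega',X'$. Then
\begin{equation}\label{eq:mixed}
\frac{d}{ds}\Big|_{s=0}f_{G\otimes G'}(\omega\otimes\omega'+sX\otimes X')=\int_{\mathbb R}\varphi(t)\varphi'(t)\,w(t)\,dt,\qquad w(t)\equiv\frac{\pi}{2\sinh^2\pi t}.
\end{equation}
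{\rm(b)} Suppose that $D(\N_G^{\otimes2}\|\M^{\otimes2})=2D(\N_G\|\M)$, and that $f_G$ attains its maximum over $\K$ at $\omega=\Phi(\rho)$ with $\rho>0$. Then
\begin{equation}\label{eq:crit}
\Tr(G-I)\omega^{z}X\omega^{-z}=0\qquad\text{for all }X\in\V,\ z\in\mathbb C .
\end{equation}
\end{lemma}

\begin{proof}
(a) The derivative of the first term in \eqref{eq:f} is a sum of terms that each contain a factor $\Tr GX$ or $\Tr G'X'$, so it vanishes. For the second term, with $u=\log a-\log b$,
\[
\frac{\eta(a)-\eta(b)}{a-b}=\frac{\log a+\log b}2+\frac u2\coth\frac u2
=\frac{\log a+\log b}2+1+\int_{\mathbb R}(1-\cos ut)\,w(t)\,dt .
\]
The derivative of $\eta$ at $\Omega=\omega\otimes\omega'$ in the direction $Y=X\otimes X'$ is therefore
\[
\tfrac12(Y\log\Omega+\log\Omega\,Y)+Y+\int_{\mathbb R}\left[Y-\tfrac12\Omega^{it}Y\Omega^{-it}-\tfrac12\Omega^{-it}Y\Omega^{it}\right]w(t)\,dt .
\]
On taking the trace against $-G\otimes G'$, only the two conjugated terms survive. They give \eqref{eq:mixed}, since $w$ is even.

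(b) Let $X=\Phi(Y)$ with $Y$ traceless and Hermitian. Then $\rho\otimes\rho+sY\otimes Y$ is a state for small $|s|$, and $s=0$ is optimal. By (a), $\int\varphi^2w=0$, so $\varphi=0$. This is \eqref{eq:crit} for imaginary $z$, and the left side is entire in $z$. These $X$ and $\omega$ together span $\V$, and \eqref{eq:crit} is trivial for $X=\omega$.
\end{proof}

For the R\'enyi divergences we need a criterion that also applies on the boundary of $\K$. Put $p\equiv1/\alpha$. The strictly positive probability density $\mu(t)\equiv\sin(\pi p)/[p(\cosh2\pi t+\cos\pi p)]$ has Fourier transform
\begin{equation}\label{eq:h}
h(u)\equiv\int_{\mathbb R}e^{iut}\mu(t)\,dt=\frac{\sinh(pu/2)}{p\sinh(u/2)}>0 .
\end{equation}
For $\omega>0$, define the positive semidefinite operators
\[
\Xi\equiv\omega^{\frac{p-1}2}G^{1/2}(G^{1/2}\omega^pG^{1/2})^{\alpha-1}G^{1/2}\omega^{\frac{p-1}2},\qquad\Xi_t\equiv\omega^{it}\Xi\omega^{-it}.
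\]
They satisfy $\Tr\omega\Xi_t=q_G(\omega)$, and they factorize when $G$ and $\omega$ are tensor products. The argument for part (b) below is borrowed from \cite{BRT}.

\begin{lemma}\label{lem:renyi}
{\rm(a)} For $\omega>0$, we have $\nabla q_G(\omega)=\int\Xi_t\,\mu(t)\,dt$.

\noindent{\rm(b)} Suppose that $\wt D^\reg_\alpha(\N_G\|\M)=\wt D_\alpha(\N_G\|\M)$, and that $q_G$ attains its maximum over $\K$ at $\omega>0$. Then $\Tr\omega'\Xi_t\le q_G(\omega)$ for all $\omega'\in\K$ and $t\in\mathbb R$.
\end{lemma}

\begin{proof}
Part (a) follows from the chain rule and $(a^p-b^p)/(a-b)=p\,(ab)^{(p-1)/2}h(\log a-\log b)$. In (b), the state $\omega^{\otimes n}$ is optimal for $n$ uses. Its derivative towards $\omega'^{\otimes n}$ is thus non-positive, which by (a) reads $\int(\Tr\omega'\Xi_t)^n\mu(t)\,dt\le q_G(\omega)^n$. Take $n$th roots and let $n\to\infty$, using that $\Tr\omega'\Xi_t$ is non-negative and continuous and that $\mu>0$.
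\end{proof}

The last lemma of this section explains the coin: it lets us prescribe the gradient at a given state.

\begin{lemma}\label{lem:steer}
Let $F_G$ stand for either $f_G$ or $q_G$, and fix $\omega>0$ on $E$. There is a constant $c$ with the following property. For all sufficiently small Hermitian $H$ and $Z$, there is $G=G_0\oplus G_1>0$ on $E\otimes\mathbb C^2$ such that $\frac12(G_0+G_1)=I+H$ and the function $\omega'\mapsto F_G(\omega'\otimes I_2/2)$ has gradient $cI+Z$ at $\omega$.
\end{lemma}

\begin{proof}
Take $G_0=\frac32I+H+L$ and $G_1=\frac12I+H-L$ with $L$ Hermitian. The function in question is $\frac12(F_{G_0}+F_{G_1})$; call its gradient at $\omega$ by the name $\Gamma(H,L)$. Let $g(a)=\eta(a)$ in the first case and $g(a)=a^\alpha$ in the second. For $a>0$ and $\omega'>0$,
\[
F_{aI+L}(\omega')=g(a)\Tr\omega'+g'(a)\Tr\omega'L+O(\|L\|^2).
\]
Hence $\Gamma(0,0)=cI$ with $c=\frac12[g(\frac32)+g(\frac12)]$. Since mixed partial derivatives commute, $\partial_L\Gamma(0,0)$ is multiplication by $\frac12[g'(\frac32)-g'(\frac12)]>0$. The implicit function theorem now solves $\Gamma(H,L)=cI+Z$ for a small $L$.
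\end{proof}

If $\Phi^*(H)=0$, this $G$ defines a null channel $\N_G$ for the alternative $\Mc$.

\section{Faithful channels}\label{sec:faithful}

\subsection{From one channel to almost every channel}

In this section $d\equiv\dim A\ge2$ and $b\equiv\dim B\ge2$. This is no loss for Theorem~\ref{thm:alt}, because otherwise every channel is a replacer. Operators on $R$ act on $RB$ by tensoring with $I_B$. Let $\Hs$ be the real space of Hermitian operators $H$ on $RB$ with $\Tr_BH=0$. Write $J\equiv J_\M>0$, $J'\equiv J_\N$ and $H\equiv J'-J\in\Hs$. Then $D(\N\|\M)$ is the maximum, over states $\rho$ on $R$, of
\[
F(\rho)\equiv D(\rho^{1/2}J'\rho^{1/2}\|\rho^{1/2}J\rho^{1/2}).
\]

The polar decomposition of $\rho^{1/2}J^{1/2}$ gives $F(\rho)=f_G(\Phi(\rho))$, where
\begin{equation}\label{eq:choi}
\Phi(X)=J^{1/2}XJ^{1/2},\qquad G=J^{-1/2}J'J^{-1/2},\qquad\Phi^*(G)=I .
\end{equation}
The same holds for two uses with $\Phi\otimes\Phi$ and $G\otimes G$, so Lemma~\ref{lem:two}(b) applies in these coordinates. For $z=-1$ and $X=\Phi(Y)$, condition \eqref{eq:crit} reads $\Tr\rho^{-1}YJ\rho HJ^{-1}=0$. Consequently, if \eqref{eq:strict} fails and $\rho>0$ maximizes $F$, then
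\begin{equation}\label{eq:Lambda}
\Lambda(\rho)\equiv\Tr_B\{J\rho HJ^{-1}\}=0 .
\end{equation}

Call a pair $J,J'>0$ \emph{irreducible} if there is no subspace $0\ne P\subsetneq R$ with $J'(P\otimes B)=J(P\otimes B)$. Xu and Fang \cite[Section~6]{XF} use a related condition to obtain unique full-rank maximizers for generic pairs. We need analytic dependence as well, and we need to keep one channel fixed.

\begin{lemma}\label{lem:regular}
{\rm(a)} For an irreducible pair, $F$ has a unique maximizer. It is positive definite and depends real analytically on $(J,J')$.

\noindent{\rm(b)} Fix either one of the two Choi matrices, positive definite. The positive definite Choi matrices that form an irreducible pair with it are a connected open set of full measure in the set of channels.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:zeroone}
Fix one of the two channels, and assume it is faithful. Suppose that for some faithful choice of the other, $\Lambda(\rho)\ne0$ at every maximizer $\rho$ of $F$. Then \eqref{eq:strict} holds for almost every choice of the other.
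\end{lemma}

\begin{proof}
By continuity and compactness of the state space, the hypothesis also holds for all nearby choices, and hence for an irreducible pair. On the connected open set of Lemma~\ref{lem:regular}(b), the value of $\Lambda$ at the maximizer is thus a real analytic function that is not identically zero. Its zero set has measure zero. Off that set \eqref{eq:Lambda} fails at a positive definite maximizer, so \eqref{eq:strict} holds.
\end{proof}

\subsection{A fixed alternative}

For a non-replacer we now find a perturbation for which \eqref{eq:Lambda} can hold only at inputs that do not detect the perturbation at all.

\begin{lemma}\label{lem:witness}
Let $J_0>0$ be the Choi matrix of a channel that is not a replacer. There is a nonzero $H_0\in\Hs$ such that, for every $\rho\ge0$ on $R$,
\[
\Tr_B\{J_0\rho H_0J_0^{-1}\}=0\quad\Longrightarrow\quad\rho^{1/2}H_0\rho^{1/2}=0 .
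\]
\end{lemma}

\begin{proof}
Suppose that $J_0^{-1}ZJ_0\in\B(R)\otimes I$ for all $Z\in\B(R)$. This defines an automorphism of $\B(R)$, which must have the form $Z\mapsto S^{-1}ZS$. Then $J_0S^{-1}$ commutes with $\B(R)\otimes I$, so $J_0$ is a tensor product. Since $\Tr_BJ_0=I$, the channel is a replacer, contrary to the assumption. There are therefore $Z\in\B(R)$ and a traceless Hermitian $O\in\B(B)$ with
\[
K\equiv\Tr_B\{(I\otimes O)J_0^{-1}ZJ_0\}\ne0 .
\]

If $K^*$ has an eigenvector $u$ with a nonzero eigenvalue, put $H_1\equiv\diad uu$. Otherwise $K^*$ is nilpotent and nonzero, so there is a vector $v$ with $u\equiv K^*v\ne0$ and $K^*u=0$; put $H_1\equiv\diad uv+\diad vu$. In both cases $H_1K=\lambda\diad uu$ with $\lambda\ne0$. For $H_0\equiv H_1\otimes O$,
\[
\Tr\{ZJ_0\rho H_0J_0^{-1}\}=\Tr\rho H_1K=\lambda\langle u|\rho|u\rangle .
\]
If this vanishes, then $\rho^{1/2}u=0$, and so $\rho^{1/2}H_1\rho^{1/2}=0$.
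\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Apply Lemma~\ref{lem:witness} to $J$, and let $J'=J+\ep H_0$ with $\ep>0$ so small that $J'>0$. If $\Lambda(\rho)=0$, then $F(\rho)=0$. Since $\N\ne\M$, the maximum of $F$ is positive. Thus $\Lambda$ is nonzero at every maximizer, and Lemma~\ref{lem:zeroone} applies.
\end{proof}

\subsection{A fixed null hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
We take $J=J'-\ep H_0$ for a suitable nonzero $H_0\in\Hs$, and write $F_\ep$ and $\Lambda_\ep$ for the corresponding functions. Suppose that the hypothesis of Lemma~\ref{lem:zeroone} fails for all small $\ep>0$. Then there are maximizers $\rho_\ep$ of $F_\ep$ with $\Lambda_\ep(\rho_\ep)=0$, and they converge to a state $\rho_0$ along a sequence $\ep\to0$. We derive a contradiction.

\emph{Case 1: $\N$ is not a replacer.} Take $H_0$ from Lemma~\ref{lem:witness} applied to $J'$. The limit of $\ep^{-1}\Lambda_\ep(\rho_\ep)=0$ is $\Tr_B\{J'\rho_0H_0J'^{-1}\}=0$, so $\rho_0^{1/2}H_0\rho_0^{1/2}=0$.

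There is $\kappa>0$ with $J\ge\kappa I$ for all small $\ep$. For a state $\rho>0$, put $\tau=\rho^{1/2}J\rho^{1/2}$ and $\Delta=\ep\rho^{1/2}H_0\rho^{1/2}$. Then $\tau^{-1/2}\le\kappa^{-1/2}\rho^{-1/2}$. Using $D\le\wt D_2$ and $\log(1+x)\le x$, we get
\[
F_\ep(\rho)\le\Tr(\Delta\tau^{-1/2})^2\le\kappa^{-1}\ep^2\Tr\rho^{1/2}H_0\rho^{1/2}H_0 .
\]
By continuity the outer inequality holds for all states. Hence $\ep^{-2}F_\ep(\rho_\ep)\to0$. On the other hand, Pinsker's inequality gives $\ep^{-2}F_\ep(I/d)\ge\|H_0\|_1^2/2d^2$, which contradicts the optimality of $\rho_\ep$.

\emph{Case 2: $J'=I\otimes\sigma$ with $\sigma>0$.} In an eigenbasis of $\sigma$, the traceless real symmetric matrices form a space of dimension at least two, on which $\Tr OO'\sigma^{-1}$ is a real inner product. Choose an orthonormal pair $O_1,O_2$, and let $H_0=H_1\otimes O_1+H_2\otimes O_2$ with Hermitian $H_1,H_2$. Expanding $J^{-1}$ gives, uniformly in $\rho$,
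\[
\Lambda_\ep(\rho)=\ep^2\Tr_B\{\rho H_0\sigma^{-1}H_0-H_0\rho H_0\sigma^{-1}\}+O(\ep^3)=\ep^2\sum_{a=1}^2[\rho,H_a]H_a+O(\ep^3).
\]
So $\sum_a[\rho_0,H_a]H_a=0$. Taking the trace against $\rho_0$ yields $\sum_a\|[\rho_0,H_a]\|_2^2=0$. If $H_1$ and $H_2$ generate $\B(R)$, it follows that $\rho_0=I/d$.

Let $\|Y\|_\sigma^2\equiv\int_0^\infty\Tr Y^*(\sigma+s)^{-1}Y(\sigma+s)^{-1}ds$. The second-order expansion of the relative entropy is locally uniform in $\rho>0$, so
\[
\ep^{-2}F_\ep(\rho_\ep)\to\frac1{2d}\sum_{i,j}\big\|\langle i|H_0|j\rangle\big\|_\sigma^2 ,
\qquad\text{whereas}\qquad
\ep^{-2}F_\ep(\diad11)\to\frac12\big\|\langle1|H_0|1\rangle\big\|_\sigma^2 .
\]
For $H_1=\diad11$ and $H_2=0$, the second expression is $d$ times the first. It remains strictly larger for all nearby pairs $H_1,H_2$. Pairs that generate $\B(R)$ are dense, and for a nearby such pair the optimality of $\rho_\ep$ is contradicted.
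\end{proof}

\section{General alternatives}\label{sec:general}

\subsection{Subspaces invariant under their own modular groups}

Takesaki's theorem \cite{Takesaki} describes the subalgebras that are invariant under one modular group. We need a counterpart for linear subspaces that are invariant under the modular groups of their own elements.

\begin{lemma}\label{lem:structure}
Suppose that $\omega^{it}\V\omega^{-it}=\V$ for all $t\in\mathbb R$ and all $\omega=\Phi(\rho)$ with $\rho>0$. Then there are a decomposition $E=\bigoplus_kC_k\otimes F_k$ and states $\sigma_k>0$ on $F_k$ such that
\begin{equation}\label{eq:sandwich}
\bigoplus_k\mathfrak{sl}(C_k)\otimes\sigma_k\ \subseteq\ \V\ \subseteq\ \bigoplus_k\B(C_k)\otimes\sigma_k .
\end{equation}
Moreover, a decomposition satisfying \eqref{eq:sandwich} exists if and only if $\M$ is a generalized replacer.
\end{lemma}

\begin{proof}
Normalization of $\rho$ is irrelevant, so the hypothesis holds on the set $\mathcal U\equiv\{\Phi(\rho):\rho>0\}$, which is open in the Hermitian part of $\V$. By analytic continuation in $t$, we have $\omega\V\omega^{-1}\subseteq\V$ for $\omega\in\mathcal U$. For $y\in\V$, the condition $xy\operatorname{adj}(x)\in\V$, with $\operatorname{adj}$ the adjugate, is a system of polynomial equations in $x\in\V$. It holds on $\mathcal U$, and therefore on all of $\V$. Thus
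\begin{equation}\label{eq:conj}
x\V x^{-1}=\V\qquad\text{for every invertible }x\in\V .
\end{equation}

The unitaries $\omega^{it}$ with $\omega\in\mathcal U$ generate a group whose closure is compact and preserves $\V$ under conjugation. Average an element of $\mathcal U$ over this compact group. The result is a positive definite $x_0\in\V$ that commutes with every $\omega^{it}$, and hence with all of $\V$. The space $\T\equiv\V x_0^{-1}$ is closed under adjoints and contains $I$. By \eqref{eq:conj}, it is invariant under conjugation by each of its invertible elements.

Let $a\in\T$. For small $s$, conjugation by $I+sa$ is a linear automorphism $\Theta_s$ of $\T$. So $\T$ is also preserved by $(\frac d{ds}\Theta_s)\circ\Theta_s^{-1}$, which is the commutator with $a(I+sa)^{-1}$. Expanding in $s$,
\begin{equation}\label{eq:powers}
[a^n,\T]\subseteq\T\qquad\text{for all }a\in\T,\ n\ge1 .
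\end{equation}
In particular, $\T$ is a Lie algebra. Reordering a product of elements of $\T$ therefore changes it only by shorter products. By induction, the algebra $\mathcal A$ generated by $\T$ is spanned by symmetrized products, and by polarization it is spanned by the powers $a^n$. Now \eqref{eq:powers} gives $[\mathcal A,\T]\subseteq\T$.

Since $\mathcal A$ is a unital $*$-algebra, it equals $\bigoplus_k\B(C_k)\otimes I_{F_k}$ for some decomposition of $E$. If $\dim C_k>1$, some element of $\T$ has a non-scalar $k$th block, because $\T$ generates $\mathcal A$. A commutator with $\B(C_k)\otimes I$ then gives a nonzero element of $\T\cap(\mathfrak{sl}(C_k)\otimes I)$. This intersection is an ideal of a simple Lie algebra, so $\mathfrak{sl}(C_k)\otimes I\subseteq\T$. Finally, $x_0$ commutes with $\mathcal A$, so $x_0=\bigoplus_kI\otimes\lambda_k\sigma_k$ with $\lambda_k>0$ and states $\sigma_k>0$. Multiplying $\T$ by $x_0$ gives \eqref{eq:sandwich}.

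For the last assertion, the second inclusion in \eqref{eq:sandwich} says that $\Phi=\bigoplus_k\Phi_k\otimes\sigma_k$ with completely positive maps $\Phi_k$. Let $\sum_iK_{k,i}\otimes|i\rangle:A\to B_k\otimes C_k$ be a minimal dilation of $\Phi_k$. Tensoring it with a purification of $\sigma_k$ and summing over $k$ gives a dilation of $\Phi$. By uniqueness of dilations, $\M$ has the form \eqref{eq:form}. Since $\Phi_k^*(Y)=\sum_{ij}Y_{ij}K_{k,i}^*K_{k,j}$, the first inclusion in \eqref{eq:sandwich} is equivalent to \eqref{eq:indep} by taking orthogonal complements. Conversely, \eqref{eq:indep} forces the $K_{k,i}$ to be linearly independent for each $k$. The complementary channel of \eqref{eq:form} is then $\bigoplus_k\Phi_k\otimes\sigma_k$, and the same duality gives \eqref{eq:sandwich}.
\end{proof}

\subsection{The Stein exponent}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
The implications (v)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.

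(ii)$\Rightarrow$(iv). Fix a state $\rho>0$, and put $\omega=\Phi(\rho)$. Let $H\in\ker\Phi^*$ be small and Hermitian, and take $G$ from Lemma~\ref{lem:steer} with $Z=0$. The gradient at $\omega$ is a multiple of $I$, so by concavity $\rho$ is optimal for the pair $(\N_G,\Mc)$. Lemma~\ref{lem:two}(b), applied to this pair, gives
\[
0=\Tr(G-I)(\omega^{it}X\omega^{-it}\otimes I_2/2)=\Tr H\omega^{it}X\omega^{-it}\qquad\text{for all }X\in\V .
\]
Such operators $H$ span $\ker\Phi^*=\V^\perp$. Hence $\omega^{it}\V\omega^{-it}=\V$, and Lemma~\ref{lem:structure} gives (iv).

(iv)$\Rightarrow$(iii). By Lemma~\ref{lem:structure} we have \eqref{eq:sandwich}. For $X\in\V$ and positive definite $\omega\in\K$, the difference $\omega^{it}X\omega^{-it}-X$ lies in $\bigoplus_k\mathfrak{sl}(C_k)\otimes\sigma_k\subseteq\V$.

(iii)$\Rightarrow$(v). Condition (iii) passes from $\M$ to $\M_\sigma$, so we may take $\sigma$ trivial. Product inputs give ``$\ge$''. For the converse we may assume that both divergences are finite, and use Lemma~\ref{lem:rep} with data $(\Phi,G)$ and $(\Phi',G')$.

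Let $\rho_{AA'}>0$ be a state, and put $\Omega=(\Phi\otimes\Phi')(\rho_{AA'})$, $\omega=\Phi(\rho_A)$ and $\omega'=\Phi'(\rho_{A'})$. Both marginals of $\rho_{AA'}-\rho_A\otimes\rho_{A'}$ vanish. Thus $\Omega-\omega\otimes\omega'$ is a sum of terms $\Phi(Y)\otimes\Phi'(Y')$ with $Y,Y'$ traceless and Hermitian. By (iii), $\omega^{it}\Phi(Y)\omega^{-it}$ is a traceless element of $\V$, so its trace against $G$ is zero. By Lemma~\ref{lem:two}(a), the derivative of $f_{G\otimes G'}$ at $\omega\otimes\omega'$ towards $\Omega$ vanishes. Concavity gives
\[
f_{G\otimes G'}(\Omega)\le f_{G\otimes G'}(\omega\otimes\omega')=f_G(\omega)+f_{G'}(\omega')\le D(\N\|\M)+D(\N'\|\M').
\]
The bound extends to all $\rho_{AA'}$ by continuity.
\end{proof}

\subsection{The strong converse exponent}

For $\omega\in\K$, let
\[
\C(\omega)\equiv\{Z=Z^*:\ \Tr Z\omega'\le\Tr Z\omega\text{ for all }\omega'\in\K\}
\]
be the normal cone of $\K$ at $\omega$. Additivity will give us information about these cones, one point at a time. The next lemma turns it into a global symmetry.

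\begin{lemma}\label{lem:cones}
Suppose that
\begin{equation}\label{eq:cones}
\omega^{it}\C(\omega)\omega^{-it}\subseteq\C(\omega)\qquad\text{for all positive definite $\omega\in\K$ and all $t\in\mathbb R$.}
\end{equation}
Then condition {\rm(iv)} of Theorem~\ref{thm:sc} holds.
\end{lemma}

\begin{proof}
Let $\omega\in\K$ be positive definite, and let $H\in\V^\perp$ be Hermitian. Then $\pm H\in\C(\omega)$. By \eqref{eq:cones}, the trace against $\omega^{it}H\omega^{-it}$ is constant on $\K$, with value $\Tr H\omega=0$. So $\V^\perp$ and $\V$ are invariant, and Lemma~\ref{lem:structure} gives \eqref{eq:sandwich}.

Identify $\bigoplus_kX_k\otimes\sigma_k$ with $\bigoplus_kX_k\in\mathcal A\equiv\bigoplus_k\B(C_k)$. From now on we regard $\K$ and its normal cones as subsets of the Hermitian part of $\mathcal A$. Property \eqref{eq:cones} persists, as one sees by applying it to the operators $\bigoplus_kZ_k\otimes I$.

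Let $\mathcal W$ be the real span of $\K-\K$. By \eqref{eq:sandwich}, it contains every Hermitian element with traceless blocks. Hence $\mathcal W$ is invariant under conjugation by the unitaries of $\mathcal A$, and its orthogonal complement is central. We claim that
\begin{equation}\label{eq:commute}
[Z,\omega]=0\qquad\text{for all }\omega\in\K,\ Z\in\C(\omega).
\end{equation}
After subtracting a central element, we may assume $Z\in\mathcal W$. We view $\K$ as a convex body in its affine hull. At interior points $Z=0$, so let $\omega$ be a boundary point.

Suppose first that $\omega$ is smooth, meaning that it has a unique outward unit normal $Z\in\mathcal W$. If $\omega>0$, then $\omega^{it}Z\omega^{-it}$ is also such a normal, by \eqref{eq:cones}. It therefore equals $Z$ for all $t$, and $[Z,\omega]=0$. If $\omega$ is singular, let $Q$ be the projection onto its kernel. Then $-Q\in\C(\omega)$, and the trace against $Q$ is not constant on $\K$, because $\K$ has positive definite elements. So $Z$ is a multiple of $Q$ plus a central element, and again $[Z,\omega]=0$.

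At an arbitrary boundary point $\omega$, the normal cone is the closed convex cone generated by limits of normals at smooth points tending to $\omega$. This is \cite[Theorem~25.6]{Rockafellar}, applied to the gauge function of $\K$ about an interior point: the subdifferential of a finite convex function is the closed convex hull of the limits of its gradients. Commutation passes to these limits, which proves \eqref{eq:commute}.

Now let $\omega_0\in\K$, let $Y\in\mathcal A$ be Hermitian, and put $\omega_s\equiv e^{isY}\omega_0e^{-isY}$. Let $\pi_s$ be the point of $\K$ nearest to $\omega_s$ in the Hilbert--Schmidt norm. Then $Z_s\equiv\omega_s-\pi_s$ lies in $\C(\pi_s)$. By \eqref{eq:commute} it commutes with $\pi_s$, and hence with $\omega_s$. The squared distance to a closed convex set is differentiable, and
\[
\frac d{ds}\operatorname{dist}(\omega_s,\K)^2=2\Tr Z_s\,i[Y,\omega_s]=0 .
\]
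Thus $\omega_s\in\K$ for all $s$, so $\K$ is invariant under every unitary of $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
(iii)$\Leftrightarrow$(iv). Under (iv), conjugation by $\omega^{it}=\bigoplus_k\omega_k^{it}\otimes\sigma_k^{it}$ acts on $\K$ as conjugation by $\bigoplus_k\omega_k^{it}\otimes I$, which gives (iii). Conversely, (iii) implies \eqref{eq:cones}, and Lemma~\ref{lem:cones} gives (iv).

(v)$\Rightarrow$(i). By induction, $\wt D_\alpha^\reg(\N\|\Mc)=\wt D_\alpha(\N\|\Mc)$. Now use \eqref{eq:FF}.

(i)$\Rightarrow$(ii). We may assume that $D(\N\|\Mc)<\infty$. For two states, the function $u\mapsto u\wt D_{1/(1-u)}$ is convex on $(0,1)$; see \cite[proof of Theorem~2]{CMW}. The corresponding functions for the channel divergence and for its regularization are suprema of such functions, so they are convex too. Both lie between $0$ and a constant times $u$. Their Legendre transforms therefore vanish for $r\le0$, and they agree for $r>0$ by (i) and \eqref{eq:FF}. A finite convex function on an open interval is determined by its Legendre transform, so the two divergences agree for every $\alpha>1$.

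(ii)$\Rightarrow$(iv). We verify \eqref{eq:cones}. Let $\omega\in\K$ be positive definite and let $Z\in\C(\omega)$. By scaling we may assume that $Z$ is small. Take $G$ from Lemma~\ref{lem:steer} with $H=0$, and put $\hat\omega\equiv\omega\otimes I_2/2$. The gradient $cI+Z$ lies in $\C(\omega)$, so by concavity $\hat\omega$ is optimal for the pair $(\N_G,\Mc)$. Let $\Xi_t$ be formed from $G$ and $\hat\omega$. For $\omega'\in\K$ and $s\in\mathbb R$, the two parts of Lemma~\ref{lem:renyi} give
\[
\Tr(cI+Z)\,\omega^{-is}\omega'\omega^{is}=\int\Tr\{\Xi_{t+s}(\omega'\otimes I_2/2)\}\,\mu(t)\,dt\le q_G(\hat\omega),
\]
with equality for $\omega'=\omega$. This says that $\omega^{is}Z\omega^{-is}\in\C(\omega)$.

(iv)$\Rightarrow$(v). Condition (iv) passes to $\M_\sigma$, so we take $\sigma$ trivial. As before, it suffices to prove ``$\le$'' when both divergences are finite. We must then show that the maximum of $q_{G\otimes G'}$ over the output states of $\Phi\otimes\Phi'$ is at most the product of the two separate maxima.

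We first arrange that all outputs are positive definite. Averaging $\Phi(I/\dim A)$ over the unitaries in (iv) gives a positive definite $x\in\K$ fixed by all of them. Replace $\Phi$ by $(1-\ep)\Phi+\ep x\Tr$, which still satisfies (iv). Replace $\Phi'$ by $(1-\ep)\Phi'+\ep x'\Tr$, for any state $x'>0$. By uniform continuity, it is enough to prove the inequality for these maps and let $\ep\to0$.

Let $\omega,\omega'>0$ be maximizers, with values $q,q'$ and associated operators $\Xi_t,\Xi'_t$. First-order optimality gives
\begin{equation}\label{eq:kkt}
0\le\Phi^*(\nabla q_G(\omega))\le qI,\qquad0\le\Phi'^*(\nabla q_{G'}(\omega'))\le q'I .
\end{equation}
Let $\iota(\bigoplus_kX_k)\equiv\bigoplus_kX_k\otimes\sigma_k$, and write $\omega=\iota(\bar\omega)$. Then $\iota^*(\Xi_t)=\bar\omega^{it}\iota^*(\Xi)\bar\omega^{-it}$. The orbit of $\omega$ under the unitaries in (iv) consists of feasible states, so $\iota^*(\nabla q_G(\omega))$ commutes with $\bar\omega$. In an eigenbasis of $\bar\omega$, the entries of $\iota^*(\nabla q_G(\omega))$ are those of $\iota^*(\Xi)$ multiplied by values of the function $h$ in \eqref{eq:h}. Since $h$ has no zeros, $\iota^*(\Xi)$ commutes with $\bar\omega$ as well.

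It follows that $\iota^*(\Xi_t)$ does not depend on $t$. The map $\Phi^*$ factors through $\iota^*$, so $\Phi^*(\Xi_t)=\Phi^*(\nabla q_G(\omega))$ for all $t$. By Lemma~\ref{lem:renyi}(a) and \eqref{eq:kkt},
\begin{align*}
(\Phi\otimes\Phi')^*\big(\nabla q_{G\otimes G'}(\omega\otimes\omega')\big)&=\int\Phi^*(\Xi_t)\otimes\Phi'^*(\Xi_t')\,\mu(t)\,dt\\
&=\Phi^*(\nabla q_G(\omega))\otimes\Phi'^*(\nabla q_{G'}(\omega'))\le qq'I .
\end{align*}
Concavity and homogeneity now give $q_{G\otimes G'}(\Omega)\le\Tr\Omega\,\nabla q_{G\otimes G'}(\omega\otimes\omega')\le qq'$ for every output state $\Omega$ of $\Phi\otimes\Phi'$.
\end{proof}

\section{Conclusion}

Among faithful channels, the replacer theorem of \cite{CMW} extends to no other alternative, and in nontrivial dimensions it has no counterpart for a fixed null hypothesis. Among channels of lower Choi rank it does extend, and we have found its full range under the requirement of stability with respect to a fair coin. The Stein exponent imposes a condition on the linear span of the environment's states, and the strong converse exponent imposes a strictly stronger one on their convex shape.

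Several questions remain open. We have not classified the non-faithful alternatives that satisfy \eqref{eq:stein} for all null channels without the coin. We do not know whether Theorem~\ref{thm:null} holds for every non-faithful null channel. Our results are also qualitative, and it would be useful to bound $\sup_\N[D^\reg(\N\|\M)-D(\N\|\M)]$ from below for a faithful non-replacer $\M$. Finally, the bosonic channels of quantum illumination are infinite-dimensional and far from generic, so Theorem~\ref{thm:null} does not decide that case.

\appendix
\section{Maximizers for irreducible pairs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We use the same letter for a subspace of $R$ and its projection. A pair is reducible exactly when $(I-P)J^{-1}J'P=0$ for some $P\ne0,I$. The set of such projections is compact, so irreducibility is an open condition.

(a) \emph{Maximizers are positive definite.} Use the coordinates \eqref{eq:choi}. Let $\rho$ be a state with support $P\ne R$, and put $\omega=\Phi(\rho)$. Let $\Pi$ be the projection onto $\supp\omega=J^{1/2}(P\otimes B)$, and let $Q=I-\Pi$. Irreducibility says that $QG\Pi\ne0$. Inverses of compressions below are taken on their supports.

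The projection onto the kernel of $G^{1/2}\omega G^{1/2}$ is $Q'=G^{-1/2}(QG^{-1}Q)^{-1}G^{-1/2}$. First-order perturbation theory for eigenvalues gives
\begin{align*}
\Tr\eta(G^{1/2}\omega G^{1/2}+\ep G)&=\Tr\eta(G^{1/2}\omega G^{1/2})+\ep\log\ep\,\Tr Q'G+O(\ep),\\
\Tr G\eta(\omega+\ep I)&=\Tr G\eta(\omega)+\ep\log\ep\,\Tr QG+O(\ep).
\end{align*}
By the Schur complement formula,
\[
\gamma\equiv\Tr QG-\Tr Q'G=\Tr\{QGQ-(QG^{-1}Q)^{-1}\}=\Tr QG\Pi(\Pi G\Pi)^{-1}\Pi GQ>0 .
\]
Thus $f_G(\omega+\ep I)=f_G(\omega)+\gamma\ep\log(1/\ep)+O(\ep)$. Choose $\kappa>0$ with $J\ge\kappa I$. Superadditivity of $f_G$ gives
\[
F(\rho+\ep I)=f_G(\omega+\ep J)\ge f_G(\omega+\ep\kappa I)+\ep f_G(J-\kappa I)=F(\rho)+\gamma\kappa\ep\log(1/\ep)+O(\ep).
\]
A maximizer would satisfy $F(\rho+\ep I)\le(1+\ep d)F(\rho)$, so $\rho$ is not one.

\emph{The Hessian is nondegenerate.} Let $\rho>0$, $\nu=\rho^{1/2}J'\rho^{1/2}$ and $\tau=\rho^{1/2}J\rho^{1/2}$. With $\mathsf L$ and $\mathsf R$ denoting left and right multiplication, the resolvent representation of the relative entropy (see \cite{LR}) is
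\[
F(\rho)=\int_0^\infty\Big[F_s(\rho)-\frac{\Tr\rho}{1+s}\Big]ds,\qquad F_s(\rho)\equiv\Tr\nu\,(\mathsf L_\tau+s\mathsf R_\nu)^{-1}(\nu).
\]
The integrand and its derivatives in $\rho$ are $O((1+s)^{-2})$ locally uniformly, so we may differentiate under the integral. We have $F_s(\rho)=\max_W[2\operatorname{Re}\Tr W^*\nu-\Tr W^*\tau W-s\Tr W^*W\nu]$. Substituting $W=\rho^{-1/2}S\rho^{-1/2}$,
\begin{equation}\label{eq:var}
F_s(\rho)=\max_{S\in\B(RB)}\left[2\operatorname{Re}\Tr S^*J'-\Tr JS\rho^{-1}S^*-s\Tr J'S^*\rho^{-1}S\right].
\end{equation}
The bracket is a strictly concave quadratic function of $S$. Its maximizer $S_s$ is continuous in $s\ge0$, and $S_0=J^{-1}J'\rho$.

The second derivative of $F_s$ in a Hermitian direction $X$ is the maximum over $S'$ of the second derivative of the bracket in \eqref{eq:var} along $(S',X)$. It equals
\[
-2\min_{S'}\left[\Tr J\Delta_1\rho^{-1}\Delta_1^*+s\Tr J'\Delta_2^*\rho^{-1}\Delta_2\right],\qquad
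\Delta_1\equiv S'-S_s\rho^{-1}X,\quad\Delta_2\equiv S'-X\rho^{-1}S_s .
\]
Suppose that the second derivative of $F$ along $X$ vanishes. Then this non-positive continuous function of $s$ vanishes identically, so $S_s\rho^{-1}X=X\rho^{-1}S_s$ for all $s>0$. Letting $s\to0$ shows that $X\rho^{-1}\otimes I_B$ commutes with $J^{-1}J'$. For an eigenspace $P$ of $X\rho^{-1}$, the subspace $P\otimes B$ is then invariant under $J^{-1}J'$. Irreducibility forces $P=R$, so $X$ is a multiple of $\rho$.

The Hessian is therefore negative definite on traceless Hermitian operators, and the maximizer is unique. By the analytic implicit function theorem, it continues analytically as a stationary point for nearby pairs. By concavity, that stationary point is the maximizer.

(b) The definition of irreducibility is symmetric, so we may fix $J$ and write $J'=J+H$ with $H\in\Hs$. For $P$ of dimension $r$ with $0<r<d$, reducibility at $P$ is the linear condition $H(P\otimes B)\subseteq J(P\otimes B)$.

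Consider the operators $H=Y+Y^*$ with $Y=(I-P)YP$ and $\Tr_BY=0$. They form a subspace of $\Hs$ of real dimension $2r(d-r)(b^2-1)$, and they map $P\otimes B$ into $P^\perp\otimes B$. Since $J>0$, the subspaces $J(P\otimes B)$ and $P^\perp\otimes B$ intersect trivially. So no nonzero $H$ of this form satisfies the condition, which consequently has codimension at least $2r(d-r)(b^2-1)$ in $\Hs$.

The subspaces $P$ of dimension $r$ form a real algebraic manifold of dimension $2r(d-r)$. The reducible $J'$ thus form a relatively closed semialgebraic set of codimension at least $\min_r2r(d-r)(b^2-2)\ge4$. Such a set has measure zero, and it does not disconnect the convex open set of positive definite Choi matrices. The singular Choi matrices have measure zero as well.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BRT} S.~Beigi, R.~Rubboli and M.~Tomamichel, Additivity of quantum relative entropies as a single-copy criterion, arXiv:2507.05696.
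\bibitem{Choi} M.-D.~Choi, Completely positive linear maps on complex matrices, \emph{Linear Algebra Appl.} 10, 285 (1975).
\bibitem{CMW} T.~Cooney, M.~Mosonyi and M.~M.~Wilde, Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication, \emph{Commun. Math. Phys.} 344, 797 (2016), arXiv:1408.3373.
\bibitem{FFRS} K.~Fang, O.~Fawzi, R.~Renner and D.~Sutter, A chain rule for the quantum relative entropy, \emph{Phys. Rev. Lett.} 124, 100501 (2020), arXiv:1909.05826.
\bibitem{FF} H.~Fawzi and O.~Fawzi, Defining quantum divergences via convex optimization, \emph{Quantum} 5, 387 (2021).
\bibitem{FL} R.~L.~Frank and E.~H.~Lieb, Monotonicity of a relative R\'enyi entropy, \emph{J. Math. Phys.} 54, 122201 (2013).
\bibitem{GJL} M.~Gao, Z.~Ji and C.~Liu, Quantum channel Stein's lemma with an exponential strong converse, arXiv:2609.27196.
\bibitem{Hayashi} M.~Hayashi, Discrimination of two channels by adaptive methods and its application to quantum system, \emph{IEEE Trans. Inf. Theory} 55, 3807 (2009).
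\bibitem{HP} F.~Hiai and D.~Petz, The proper formula for relative entropy and its asymptotics in quantum probability, \emph{Commun. Math. Phys.} 143, 99 (1991).
\bibitem{LR} A.~Lesniewski and M.~B.~Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, \emph{J. Math. Phys.} 40, 5702 (1999).
\bibitem{Lloyd} S.~Lloyd, Enhanced sensitivity of photodetection via quantum illumination, \emph{Science} 321, 1463 (2008).
\bibitem{MO} M.~Mosonyi and T.~Ogawa, Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies, \emph{Commun. Math. Phys.} 334, 1617 (2015).
\bibitem{ON} T.~Ogawa and H.~Nagaoka, Strong converse and Stein's lemma in quantum hypothesis testing, \emph{IEEE Trans. Inf. Theory} 46, 2428 (2000).
\bibitem{Raginsky} M.~Raginsky, Radon--Nikodym derivatives of quantum operations, \emph{J. Math. Phys.} 44, 5003 (2003).
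\bibitem{Rockafellar} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press (1970).
\bibitem{SS} L.~Schmitt and D.~Sutter, The regularized channel R\'enyi divergence is continuous, arXiv:2609.29885.
\bibitem{SB} S.~Singh and B.~Bergh, Discriminating idempotent quantum channels, arXiv:2603.28582.
\bibitem{Takesaki} M.~Takesaki, Conditional expectations in von Neumann algebras, \emph{J. Funct. Anal.} 9, 306 (1972).
\bibitem{WY} J.~Wang and Y.~Yang, Continuity of regularized channel R\'enyi divergences, arXiv:2609.28635.
\bibitem{WW} X.~Wang and M.~M.~Wilde, Resource theory of asymmetric distinguishability for quantum channels, \emph{Phys. Rev. Research} 1, 033169 (2019).
\bibitem{WWS} X.~Wang, M.~M.~Wilde and Y.~Su, Quantifying the magic of quantum channels, \emph{New J. Phys.} 21, 103002 (2019).
\bibitem{WBHK} M.~M.~Wilde, M.~Berta, C.~Hirche and E.~Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, \emph{Lett. Math. Phys.} 110, 2277 (2020), arXiv:1808.01498.
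\bibitem{XF} Y.~Xu and K.~Fang, Finite attainment and efficient computation of regularized quantum channel relative entropy, arXiv:2611.02425.
\bibitem{ZW} C.~Zhu and X.~Wang, Quantum channel Stein theorem beyond definite causal order, arXiv:2609.30268.
\end{thebibliography}
\end{document}
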